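# A surface-based Box-Algorithm and the number of subproblems needed to represent a nondominated set by nondominated points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representations consisting of nondominated points only are studied for problems with a fixed number $p$ of objective functions and a compact outcome set scaled to the unit cube. The quality requirement may be any condition on the edge lengths of the box spanned by a nondominated point and its representative, provided that it is preserved when the box shrinks. The worst-case number of black-box subproblems is shown to be governed by one number: the infimum $S$ of the surface areas, measured by the largest facet, of the rejected boxes. For $p\le 3$, $\Theta(1/S)$ subproblems are necessary and sufficient. For $p\ge4$, this holds up to a factor $\mathcal O(\log^{p-2}(2/S))$, which disappears if the requirement bounds the volume. If $S=0$, as for the coverage error with $p\ge3$, no finite bound exists. A single run attains the general upper bounds for all requirements simultaneously, using subproblems which exclude finitely many boxes from the outcome space. For three objectives, ordinary $\varepsilon$-constraint problems suffice at the price of one logarithmic factor.

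## 1 Introduction

The subject of this article is the multiple objective optimization problem

$$
(\text{MOP})\qquad \min\ (f_1(x),\dots,f_p(x))\quad\text{s.t. } x\in X
$$

with a fixed number $p\ge2$ of objectives. The outcome set $Y:=f(X)$ is nonempty and compact, and the objectives are scaled such that $Y\subseteq[0,1)^p$. The problem can only be accessed through a black-box solver for *subproblems*

$$
\min\ \varphi(f(x))\quad\text{s.t. } x\in X,\ f(x)\in W,
$$

where $W\subseteq\mathbb R^p$ and $\varphi$ is real-valued or lexicographic. The solver returns an optimal outcome or reports infeasibility. If $W$ is not closed, the optimum need not be attained, and our algorithms only ask for optimality up to a given additive error.

**Definition 1:**
For $u,v\in\mathbb R^p$, the relations $u\le v$ and $u<v$ as well as $|u|$ and $\max(u,v)$ are understood componentwise. A point $y\in Y$ is *nondominated* if no $z\in Y\setminus\{y\}$ satisfies $z\le y$. These points form the set $Y_N$. We write $B(l,u):=\{y:l\le y\le u\}$ for a *box*, $\mathbf 1$ for the all-ones vector, and

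$$
\sigma(d):=\max_{i}\prod_{j\ne i}d_j\qquad(d\ge0)
$$

for the size of the largest facet of a box with edge lengths $d$. ◇

The surface area of this box lies between $2\sigma(d)$ and $2p\,\sigma(d)$. Throughout, logarithms are binary and implicit constants depend on $p$ only.

How well a point $z$ represents $y$ is usually judged by the size of the box spanned by the two points. Its diameter gives the coverage error of Sayın (2000), and Hamacher et al. (2007) control areas. The following definition admits every monotone notion of size.

**Definition 2:**

a) The *loss* of $z$ against $y$ is $\lambda(y,z):=\max\{0,z_1-y_1,\dots,z_p-y_p\}$. The *deviation* is the vector
$$D(y,z):=\max\bigl(y-z,\ \lambda(y,z)\mathbf 1\bigr).$$

b) A *criterion* is a proper subset $\mathcal A$ of $[0,1)^p$ such that $d\in\mathcal A$ and $0\le d'\le d$ imply $d'\in\mathcal A$. Its elements are called *acceptable*.

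c) An *$\mathcal A$-representation* is a finite set $Rep\subseteq Y_N$ such that for every $y\in Y_N$ there is some $z\in Rep$ with $D(y,z)\in\mathcal A$.

d) The *critical surface* of $\mathcal A$ is
$$S(\mathcal A):=\inf\{\sigma(d): d\in[0,1)^p\setminus\mathcal A\}.$$ ◇

The deviation is the edge vector $|y-z|$ with all short edges raised to the loss. Thus $D(y,z)\in\mathcal A$ implies $|y-z|\in\mathcal A$ and also limits how much worse the representative can be. Our main upper bounds hold for the former condition, while the lower bound holds already for the latter.

Hamacher et al. (2007) introduced the Box-Algorithm for discrete bicriteria problems. Kuhn and Ruzika (2014) extend it to three objectives and reach coverage error $\delta$ in $\mathcal O(\delta^{-2\log 7})$ iterations. However, their representative points may be dominated. They ask for an efficiently solvable subproblem which finds a nondominated point in a given box, and they formulate this task as a bilevel problem. They also set the volume aside as a quality measure, since it does not penalize large flat boxes. This leaves open which guarantees are compatible with nondominated representatives, and what these guarantees cost.

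Kirlik and Sayın (2018) compute representations by bilevel programming. Procedures with a specified coverage error are given by Sayın (2003) for linear problems and by Kirlik and Sayın (2024) for discrete problems. Bounds depending only on the accuracy are classical for one-sided guarantees, which limit the loss alone (Papadimitriou and Yannakakis, 2000). In box methods, such guarantees correspond to the shortest edge (Dächert and Teichert, 2020). Warnow (2026) places many dominance-based quality measures in a common framework and studies conversions between them. To our knowledge, the number of subproblems has not been determined for general criteria in the sense of Definition 2.

### Our Contribution

Let $N(\mathcal A)$ be the least number of subproblems with which an algorithm can guarantee an $\mathcal A$-representation on every instance. For **every** criterion $\mathcal A$, with $S:=S(\mathcal A)$, Theorems 8, 10 and 11 show

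$$
\frac{1}{p\,3^{p-1}S}\ \le\ N(\mathcal A)\ \le\
\begin{cases}
\mathcal O(1/S) & \text{if } p\le3,\\[2pt]
\mathcal O\bigl(\log^{p-2}(2/S)/S\bigr)&\text{if } p\ge4.
\end{cases}
\tag{1}
$$

For $S=0$, this means $N(\mathcal A)=\infty$. Finding the cost of a guarantee is thereby reduced to an isoperimetric problem for boxes. Some examples with $0<\varepsilon\le\delta<1$ and $0<\Delta,\theta<1$ are listed below.

| Guarantee | Acceptable vectors $d$ | $S(\mathcal A)$ |
|---|---|---|
| coverage error | $\max_i d_i\le\delta$ | $\delta$ if $p=2$; $0$ if $p\ge3$ |
| surface | $\sigma(d)\le\theta$ | $\theta$ |
| volume | $\prod_i d_i\le\Delta$ | $\Delta^{(p-1)/p}$ |
| additive approximation | $\min_i d_i\le\varepsilon$ | $\varepsilon^{p-1}$ |
| agreement in $j$ objectives | at least $j$ entries $\le\delta$ | $\delta^{p-1}$ if $j\le2$; $0$ if $j\ge3$ |
| small distance or negligible loss | $\max_i d_i\le\delta$ or $\min_i d_i\le\varepsilon$ | $\delta\varepsilon^{p-2}$ |

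In the plane, diameter and perimeter are comparable, which explains why the coverage error can be controlled for two objectives. The guarantee that carries over to more objectives is the one on the surface. In contrast to the volume, the surface does penalize large flat boxes.

Three further results complement (1).

- The logarithmic factor is removed for the volume criterion in every dimension (Theorem 12).
- One sequence of subproblems attains the upper bounds in (1) for all criteria at once (Corollary 13).
- These upper bounds use disjunctive constraints. For $p=3$, ordinary $\varepsilon$-constraint problems lose at most a logarithmic factor. For $p\ge4$, deterministic methods using lexicographic box subproblems can lose a polynomial factor (Theorem 15 and Proposition 16).

Several ingredients are known. Low-discrepancy right-hand sides for $\varepsilon$-constraint problems were proposed by Fu and Diwekar (2004). Disjunctive constraints excluding dominated regions are used by Sylva and Crema (2004). Lower bounds from instances which differ in a few hidden points appear in Vassilvitskii and Yannakakis (2005) and Herzel et al. (2021). The characterization (1) and the packing arguments in Sections 3 and 4 are the main new contributions.

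Section 2 describes the initialization and the update step. The iterations are counted for arbitrary $p$ in Section 3 and sharply for $p=3$ in Section 4. Section 5 contains the lower bound and Section 6 the extensions.

## 2 Initialization and Update Step

Let $\mathcal A$ be a criterion with $S(\mathcal A)>0$. The algorithm uses a power $s$ of $1/4$ with

$$
16^{p-1}s<S(\mathcal A).\tag{2}
$$

Unless stated otherwise, the largest such $s$ is taken, so $s=\Theta(S(\mathcal A))$.

The initialization rests on the following known fact (Rote and Tichy, 1996), whose short proof is included.

**Lemma 3:** *There is a set $E\subseteq[0,1]^{p-1}$ of $\mathcal O(1/s)$ points which meets every box in $[0,1]^{p-1}$ of volume greater than $s$.*

**Proof:**
Let $q_1,\dots,q_{p-1}$ be the first primes. The $j$-th coordinate of the $n$-th Halton point is obtained by reflecting the base-$q_j$ digits of $n$ at the radix point. Let $E$ consist of the Halton points with $0\le n<s^{-1}\prod_j 2q_j$.

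An edge of length $\ell_j$ contains an interval $[cq_j^{-e_j},(c+1)q_j^{-e_j})$ with integers $c,e_j$ and $q_j^{-e_j}\ge\ell_j/(2q_j)$. Membership of the $j$-th coordinate in this interval amounts to a prescribed residue of $n$ modulo $q_j^{e_j}$. By the Chinese remainder theorem, some $n<\prod_jq_j^{e_j}<s^{-1}\prod_j2q_j$ has all the prescribed residues. □

For every objective $i$ and every $\varepsilon\in E$, whose coordinates are indexed by $j\neq i$, the algorithm solves

$$
(P^i_\varepsilon)\qquad \operatorname{lex\,min}\ \Bigl(f_i(x),\sum_jf_j(x)\Bigr)\quad\text{s.t. } x\in X,\ f_j(x)\le\varepsilon_j\ \ (j\ne i).
$$

All optimal outcomes are nondominated. Let $Rep_0$ be the set of returned outcomes, and put

$$
\Omega:=\{y\in[0,1)^p:\ \text{no } z\in Rep_0\text{ satisfies } z\le y\},\qquad G:=(Y+\mathbb R^p_{\ge})\cap\Omega,
$$

where $\mathbb R^p_{\ge}$ is the nonnegative orthant. The set $G$ is used only in the analysis. It contains no box with a large facet.

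**Proposition 4:** *If $v,w\in G$ and $v\le w$, then $B(v,w)\subseteq G$ and $\sigma(w-v)\le s$.*

**Proof:**
The inclusion holds since $Y+\mathbb R^p_\ge$ is closed upwards and $\Omega$ is closed downwards within the cube.

Assume $\prod_{j\ne i}(w_j-v_j)>s$ for some $i$. Then some $\varepsilon\in E$ satisfies $v_j\le\varepsilon_j\le w_j$ for all $j\ne i$. An outcome below $v$ is feasible for $(P^i_\varepsilon)$. Hence the returned point $z\in Rep_0$ satisfies $z_i\le v_i\le w_i$ and $z_j\le\varepsilon_j\le w_j$ for $j\ne i$. This contradicts $w\in\Omega$. □

Given the current set $Rep\supseteq Rep_0$, the update step searches for an outcome which is neither dominated nor represented so far:

$$
\begin{aligned}
(Q)\qquad\min\ &\sum_jf_j(x)\\
\text{s.t. }&x\in X,\\
&z\not\le f(x)\ \text{ and }\ D(f(x),z)\notin\mathcal A\qquad\forall z\in Rep.
\end{aligned}
$$

This problem is solved up to an additive error $s$. Its outcome $y$ may be dominated. Therefore, the test of Benson (1978),

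$$
(R_y)\qquad\min\ \sum_jf_j(x)\quad\text{s.t. } x\in X,\ f(x)\le y,
$$

is applied, and its nondominated outcome is added to $Rep$.

**Remark 5:**
The constraints of $(Q)$ can be made explicit, however complicated $\mathcal A$ is. Let $\theta$ be the largest power of two strictly below $S(\mathcal A)$. Let $\mathcal D$ consist of all $d\in\{\theta,2\theta,4\theta,\dots,1\}^p$ with $\sigma(d)\le\theta$, and let $\mathcal A'$ consist of the vectors in $[0,1)^p$ lying below a member of $\mathcal D$. Then $\mathcal A'\subseteq\mathcal A$. Rounding up coordinates shows $S(\mathcal A')\ge\theta/2^{p-1}$. Thus $\mathcal A'$ can replace $\mathcal A$ at the cost of a constant factor in (1). Moreover,

$$
D(y,z)\le d\iff y\in B\bigl(z-(\min\nolimits_i d_i)\mathbf 1,\ z+d\bigr).
$$

So $(Q)$ becomes a single-level problem which excludes finitely many boxes from the outcome space. At termination, the displayed boxes with $z\in Rep$ and $d\in\mathcal D$ cover $Y_N$. Each of them contains a nondominated point and has surface area $\mathcal O(\theta)$. ◇

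## 3 Properties of the Update Step

Let $y^k$ and $z^k$ be the outcomes of $(Q)$ and $(R_{y^k})$ in the $k$-th iteration, and let $g^k:=y^k-z^k\ge0$.

**Observation 6:**

a) For all $k$, we have $B(z^k,y^k)\subseteq G$ and $\sigma(g^k)\le s$.

b) For $l<k$, we have $D(y^k,z^l)\in[0,1)^p\setminus\mathcal A$. In particular, $\sigma(D(y^k,z^l))>16^{p-1}s$.

c) For $l<k$, we have $\sum_jy^l_j\le\sum_jy^k_j+s$.

Part a) follows from Proposition 4, and b) from the constraints of $(Q)$ and (2). Part c) holds since $y^k$ was feasible in iteration $l$. ◇

The iterations are classified by the form of their boxes. Let $d\in(0,1]^p$ be a vector of powers of two with smallest entry $\eta$. Iteration $k$ *has shape $d$* if $g^k\le d$ and if $g^k_i\ge d_i/2$ for every $i$ with $d_i>\eta$.

**Lemma 7:** *Suppose that $\sigma(d)>4^{p-1}s$ and that all vectors in $[0,1)^p$ below $2d$ are acceptable. Then at most $2p\,4^{p-1}/\sigma(d)$ iterations have shape $d$.*

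**Proof:**
Let $J:=\{i:d_i=\eta\}$, with characteristic vector $\mathbf 1_J$. To an iteration $k$ of shape $d$, assign the index vector $a^k$ with

$$
a^k_i:=\lfloor4z^k_i/d_i\rfloor\in\{0,\dots,4/d_i-1\}.
$$

For two such iterations,

$$
i\notin J\ \text{ and }\ a^k_i=a^l_i\quad\Longrightarrow\quad y^k_i-z^l_i\ge d_i/2-d_i/4=d_i/4.\tag{3}
$$

Assume $a^k=a^l$ with $l<k$. Then $y^k-z^l\le2d$. By (3), a loss can only occur in a coordinate of $J$, so $\lambda(y^k,z^l)\le\eta/4$. Hence $D(y^k,z^l)\le2d$, contradicting Observation 6 b). Thus the index vectors are distinct.

Assume next that $a^k=a^l+t\mathbf 1_J$ with $t\ge2$, for $k$ and $l$ in either order. For $i\in J$, we obtain $y_i^k-z^l_i\ge z^k_i-z^l_i\ge d_i/4$. Together with (3), this gives $y^k-z^l\ge d/4$. Since $\sigma(d/4)>s$, Proposition 4 is violated.

Consequently, every line in direction $\mathbf 1_J$ contains at most two of the vectors $a^k$. Every such line through an index vector contains a point of the index grid with a zero in some coordinate $j\in J$. The number of these grid points is at most

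$$
\sum_{j\in J}\prod_{i\ne j}\frac4{d_i}\le\frac{p\,4^{p-1}}{\sigma(d)},
$$

because $\prod_{i\ne j}d_i=\sigma(d)$ for $j\in J$. □

The complete method is summarized in Algorithm 1.

---

**Algorithm 1** Surface-based Box-Algorithm

**Input:** A problem (MOP), a criterion $\mathcal A$, a power $s$ of $1/4$ satisfying (2)

**Output:** An $\mathcal A$-representation $Rep$

1. Solve $(P^i_\varepsilon)$ for all $i=1,\dots,p$ and $\varepsilon\in E$, and obtain $Rep_0$
2. $Rep\leftarrow Rep_0$
3. **while** $(Q)$ returns an outcome $y$ **do**
4. &emsp; Solve $(R_y)$ and obtain $z$
5. &emsp; $Rep\leftarrow Rep\cup\{z\}$

---

**Theorem 8:** *Algorithm 1 outputs an $\mathcal A$-representation after $\mathcal O\bigl(s^{-1}\log^{p-2}(1/s)\bigr)$ subproblems.*

**Proof:**
Only nondominated points enter $Rep$. If $(Q)$ is infeasible, every $y\in Y_N$ has some $z\in Rep$ with $D(y,z)\in\mathcal A$ or $z\le y$. In the second case $z=y$, and $D(y,z)=0$ is acceptable since $S(\mathcal A)>0$. The initialization takes $\mathcal O(1/s)$ subproblems, so it remains to count the iterations.

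Fix an iteration $k$. Round every entry of $g^k$ up to an element of $\Lambda:=\{s,2s,4s,\dots,1\}$ and call the result $\hat g$. A product of $p-1$ entries of $\hat g$ either contains the factor $s$ or is at most $2^{p-1}\sigma(g^k)$. Hence $\sigma(\hat g)\le2^{p-1}s$.

For $\eta\in\Lambda$, put

$$
d(\eta):=\max(\hat g,\eta\mathbf 1).\tag{4}
$$

Since $d(s)=\hat g$ and $\sigma(d(1))=1$, there is a smallest $\eta_0\in\Lambda$ with $\sigma(d(\eta_0))>4^{p-1}s$, and $\eta_0>s$. The vector $d:=d(\eta_0)$ satisfies $d\le2d(\eta_0/2)$, and therefore

$$
4^{p-1}s<\sigma(d)\le8^{p-1}s.\tag{5}
$$

Raising the smallest entry of a vector up to the second smallest does not change $\sigma$. As $\sigma(d)>\sigma(\hat g)$, at least two entries of $d$ are equal to its minimum $\eta_0$. Every larger entry satisfies $d_i=\hat g_i<2g^k_i$. So iteration $k$ has shape $d$.

By (2) and (5), $\sigma(2d)<S(\mathcal A)$. Lemma 7 thus applies and allows $\mathcal O(1/s)$ iterations for each shape obtained in this way. To specify such a shape, choose the positions of two minimal entries and the values of the other $p-2$ entries. Then (5) leaves at most $p-1$ values for $\eta_0$. Hence there are $\mathcal O(\log^{p-2}(1/s))$ shapes. □

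## 4 Three Objective Functions

For $p=3$, the shapes in the preceding proof are needles with edge lengths of order $(s/H,s/H,H)$. There are about $\log(1/s)$ lengths $H$, and Lemma 7 allows $\mathcal O(1/s)$ iterations for each. This section shows that all lengths together contribute only $\mathcal O(1/s)$ iterations. The reason is that a long segment in $G$ determines the position of all boxes passing near it.

For a vector $v$ with two or three coordinates, let $\xi(v):=v_1-v_2$. A *rod* is a segment $\{q\}\times[t-H,t+H]\subseteq G$ with $q\in\mathbb R^2$ and $H>0$.

**Lemma 9:** *Let $B(l,u)\subseteq G$ have center $c$, and let $\{q\}\times[c_3-H,c_3+H]$ be a rod. If*

$$
\eta\ge\max\{s/H,\ |\xi(q)-\xi(c)|\},
$$

*then $|v_j-q_j|\le3\eta$ for all $v\in B(l,u)$ and $j=1,2$.*

**Proof:**
Put $\alpha_j:=q_j-c_j$ and $b_j:=(u_j-l_j)/2$, so that $|\alpha_1-\alpha_2|\le\eta$. By symmetry, assume $b_1\le b_2$.

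Suppose first that $\alpha_1\ge0$. Then $\alpha_1,\alpha_2\ge-\eta$.

*Claim:* $\alpha_j+b_j\le\eta$ for $j=1,2$.

*Case 1:* $\alpha_2+b_2\ge0$. Since $\alpha_j+b_j=q_j-l_j$, the corner $l$ lies below the upper end $(q,c_3+H)$ of the rod. Their third coordinates differ by at least $H$. Proposition 4 yields $(\alpha_j+b_j)H\le s$ for $j=1,2$.

*Case 2:* $\alpha_2+b_2<0$. Then also $\alpha_1+b_1\le\alpha_2+\eta+b_2<\eta$. This proves the claim.

For $v\in B(l,u)$, it follows that

$$
-3\eta\le2\alpha_j-(\alpha_j+b_j)=\alpha_j-b_j\le q_j-v_j\le\alpha_j+b_j\le\eta.
$$

If $\alpha_1<0$, the same argument applies to $-\alpha$. In Case 1, one then uses $-\alpha_j+b_j=u_j-q_j$ and compares the lower end of the rod with the corner $u$. □

**Theorem 10:** *For $p=3$, Algorithm 1 performs at most $98/s$ iterations. Hence $\mathcal O(1/S(\mathcal A))$ subproblems suffice for every criterion with $S(\mathcal A)>0$.*

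**Proof:**
An iteration with $\|g^k\|_\infty\le8\sqrt s$ has shape $d=8\sqrt s\,\mathbf 1$. Here $\sigma(d)=64s$ and $\sigma(2d)=256s<S(\mathcal A)$. By Lemma 7, there are at most $3/(2s)$ such iterations.

By symmetry, it suffices to show that at most $32/s$ iterations satisfy

$$
g^k_3=\|g^k\|_\infty>8\sqrt s.
$$

Only these iterations are considered from now on. Let $c^k$ be the center of $B_k:=B(z^k,y^k)$, and put $\xi_k:=\xi(c^k)$ and $t_k:=c^k_3$.

Call a power of two $H$ *good for $k$* if there is a rod $\{q\}\times[t_k-H,t_k+H]$ with $|\xi(q)-\xi_k|\le s/H$. Every power of two $H\le g^k_3/2$ is good, as the central axis of $B_k$ shows. Moreover, every good $H$ is less than $1$. Let $H_k$ be the largest good value, and let $q^k$ be the position of a corresponding rod. Then

$$
H_k>g^k_3/4>2\sqrt s.\tag{6}
$$

Associate with iteration $k$ the rectangle

$$
T_k:=\Bigl[\xi_k-\frac s{8H_k},\ \xi_k+\frac s{8H_k}\Bigr]\times\Bigl[t_k-\frac{H_k}4,\ t_k+\frac{H_k}4\Bigr].
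$$

It has area $s/8$ and lies in $[-2,2]\times[0,1]$. The bound $32/s$ is therefore a consequence of the following claim.

*Claim:* The rectangles $T_k$ are pairwise disjoint.

Assume that $T_k$ meets $T_l$, where $k\ne l$ and $H_k\le H_l=:H$. Then $|t_k-t_l|\le H/2$ and $|\xi_k-\xi_l|\le s/(4H_k)$. Thus $\{q^l\}\times[t_k-H/2,t_k+H/2]$ is a rod, and

$$
|\xi(q^l)-\xi_k|\le\frac sH+\frac s{4H_k}.\tag{7}
$$

*Case 1:* $H\ge4H_k$. The right-hand side of (7) is at most $s/(2H_k)$, and $2H_k\le H/2$. So $2H_k$ is good for $k$, contradicting the maximality of $H_k$.

*Case 2:* $H\le2H_k$. The right-hand side of (7) is at most $2s/H$. Apply Lemma 9 to both $B_k$ and $B_l$, with position $q^l$, half-length $H/2$ and $\eta=2s/H$. It shows that a point of $B_k$ and a point of $B_l$ differ by at most $12s/H$ in each of the first two coordinates. By (6), they differ in the third coordinate by at most

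$$
H/2+g^k_3/2+g^l_3/2\le5H.
$$

Let $m$ be the earlier and $n$ the later of the two iterations. Observation 6 c) gives

$$
z^m_3-y^n_3\le y^m_3-y^n_3\le s+\sum_{j=1}^2(y^n_j-y^m_j)\le\frac{25s}H.
$$

Hence $\lambda(y^n,z^m)\le25s/H$, and $25s/H<7H$ by (6). Altogether,

$$
D(y^n,z^m)\le\Bigl(\frac{25s}H,\ \frac{25s}H,\ 7H\Bigr).
$$

So $\sigma(D(y^n,z^m))\le175s<256s$, contradicting Observation 6 b).

This proves the claim. The total number of iterations is at most $3\cdot32/s+3/(2s)<98/s$. □

## 5 Lower Bound

The lower bound allows arbitrary subproblems. It even allows dominated representatives, as long as their distance from $Y_N$ is acceptable too. Call a set $Rep\subseteq Y$ a *relaxed $\mathcal A$-representation* if

(i) every $y\in Y_N$ has some $z\in Rep$ with $|y-z|\in\mathcal A$, and

(ii) every $z\in Rep$ has some $y\in Y_N$ with $|y-z|\in\mathcal A$.

Every $\mathcal A$-representation has both properties. If $\mathcal A$ is given by a norm, they bound the coverage error and the representation error considered by Kuhn and Ruzika (2014).

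**Theorem 11:** *Let $\mathcal A$ be any criterion. A deterministic algorithm computing a relaxed $\mathcal A$-representation needs at least $1/(p\,3^{p-1}S(\mathcal A))$ subproblems in the worst case, even on finite outcome sets. A randomized algorithm which succeeds on every instance with probability at least $2/3$ needs at least a third of this number in expectation in the worst case. For $S(\mathcal A)=0$, there is no finite bound.*

**Proof:**
Let $d\in(0,1)^p\setminus\mathcal A$. Increasing entries preserves unacceptability, so $\sigma(d)$ can be chosen arbitrarily close to $S(\mathcal A)$.

Let $n_i$ be the number of integers $a\ge0$ with $(2a+1)d_i<1$. Then $n_i\ge1/(3d_i)$. On the grid $\prod_i\{0,\dots,n_i-1\}$, the coordinate sum takes at most $p\max_in_i$ values. Therefore some set $M$ of grid points with equal coordinate sum has size

$$
|M|\ge\frac{\prod_in_i}{p\max_in_i}\ge\frac1{p\,3^{p-1}\sigma(d)}.
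$$

For $a\in M$, define $z^a:=(2a_id_i)_{i=1,\dots,p}$ and $y^a:=z^a+d$. For all $a,b\in M$,

$$
|y^a-z^b|\ge d,\qquad\text{and}\qquad z^b\le y^a\iff b\le a\iff b=a.\tag{8}
$$

Consider the outcome sets $Y:=\{z^a,y^a:a\in M\}$ and $Y^a:=Y\setminus\{z^a\}$. The nondominated points of $Y$ are the points $z^b$. By (8) and (ii), a correct output for $Y$ consists of such points only. In $Y^a$, the point $y^a$ is nondominated, and by (8) no $z^b$ represents it. Thus no output is correct for both $Y$ and $Y^a$.

Let the solver answer exactly and break ties by a fixed total order on $\mathbb R^p$. Deleting a point from the outcome set then changes an answer only if this point was the answer. So the runs on $Y$ and $Y^a$ coincide unless $z^a$ is returned in the run on $Y$. A correct deterministic algorithm must therefore receive all $|M|$ points $z^a$ in that run.

For a randomized algorithm, use the same random choices on $Y$ and $Y^a$. Both runs are correct with probability at least $1/3$, and in this event $z^a$ is returned on $Y$. Summing over $a\in M$ gives an expectation of at least $|M|/3$. □

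Theorems 8, 10 and 11 establish (1).

In particular, let $p\ge3$ and $\delta<1$. No number of subproblems depending only on $\delta$ can ensure that both the coverage error and the representation error are at most $\delta$ in the maximum norm. The box test requested by Kuhn and Ruzika (2014) would ensure this when applied to every cell of a grid of width $\delta$. Hence it cannot be simulated by a bounded number of black-box subproblems.

## 6 Extensions of the Algorithm

### 6.1 The Volume Criterion

The logarithmic factor in Theorem 8 arises if many shapes are equally expensive. For the volume, the nearly cubical shapes dominate.

**Theorem 12:** *Let $p\ge2$, $0<\Delta<1$ and $\mathcal A=\{d\in[0,1)^p:\prod_id_i\le\Delta\}$. Then $N(\mathcal A)=\Theta(\Delta^{-(p-1)/p})$.*

**Proof:**
Write $\operatorname{Vol}(d):=\prod_id_i$ and $\delta:=\Delta^{1/p}$. We have $\operatorname{Vol}(d)\le\sigma(d)^{p/(p-1)}$, with equality for cubes. So $S(\mathcal A)=\delta^{p-1}$, and Theorem 11 gives the lower bound.

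For an iteration of Algorithm 1, consider the vectors (4). Let $\eta\in\Lambda$ be largest with $\operatorname{Vol}(2d(\eta))\le\Delta$. The value $\eta_0$ from the proof of Theorem 8 qualifies, since $\sigma(2d(\eta_0))<\delta^{p-1}$. Thus $\eta\ge\eta_0$. The iteration has shape $d:=d(\eta)$ with smallest entry $\eta$, and Lemma 7 applies to $d$.

Clearly, $\eta\le\delta/2$. Maximality of $\eta$ gives $\operatorname{Vol}(4d)\ge\operatorname{Vol}(2d(2\eta))>\Delta$. Hence

$$
\sigma(d)=\operatorname{Vol}(d)/\eta>\Delta/(4^p\eta),
$$

and $\mathcal O(\eta/\Delta)$ iterations have shape $d$.

All entries of $d$ lie between $\eta$ and $\eta(\delta/\eta)^p$. So at most $(1+p\log(\delta/\eta))^p$ shapes belong to a given $\eta$. Summing over the powers of two $\eta\le\delta/2$ bounds the number of iterations by

$$
\mathcal O\Bigl(\sum_\eta\bigl(1+p\log(\delta/\eta)\bigr)^p\,\frac\eta\Delta\Bigr)=\mathcal O(\delta/\Delta).\qquad\square
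$$

This count remains valid if $(Q)$ is posed with a larger criterion and $s$ is kept. Finitely many boxes therefore suffice here, too. For a power of two $\theta\in(\Delta/2,\Delta]$, the vectors in $\{\theta,2\theta,4\theta,\dots,1\}^p$ of volume at most $\theta$ generate, as in Remark 5, a criterion between the volume criteria for $\theta/2^p$ and $\Delta$.

### 6.2 All Quality Measures at Once

The decision maker need not choose a criterion in advance. Run Algorithm 1 successively for the criteria $\{d:\sigma(d)\le4^{-j}\}$, $j=1,2,\dots$, and keep all representative points. Let $\ell(T):=1$ for $p\le3$ and $\ell(T):=\log^{p-2}T$ for $p\ge4$.

**Corollary 13:** *There is a constant $C$ such that, after any number $T\ge2$ of subproblems, the points collected form an $\mathcal A$-representation for every criterion with $S(\mathcal A)\ge C\ell(T)/T$.*

**Proof:**
Let $j$ be smallest with $4^{-j}<S(\mathcal A)$. The $j$-th run yields an $\mathcal A$-representation, and $4^j\le4T/(C\ell(T))$. By Theorems 8 and 10, the first $j$ runs take $\mathcal O(4^j\ell(4^j))$ subproblems. This is at most $T$ if $C$ is large enough. □

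By Theorem 11, no algorithm with $T$ subproblems can guarantee any criterion with $S(\mathcal A)<1/(p\,3^{p-1}T)$. For three objectives, tailoring an algorithm to one criterion thus saves at most a constant factor in the worst case.

**Remark 14:**
A surface bound also controls ordinary distances. Let $y\in Y_N$ and $z\in Y$ satisfy $\sigma(D(y,z))\le\delta^{p-1}$. The two smallest entries of $D(y,z)$ are then at most $\delta$. So $z$ is at most $\delta$ worse than $y$ in every objective and agrees with $y$ up to $\delta$ in at least two objectives. Furthermore,

$$
\|y-z\|_\infty\,\lambda(y,z)^{p-2}\le\delta^{p-1}.
$$

If $y$ is properly nondominated with trade-off bound $K\ge1$ (Geoffrion, 1968), then $\|y-z\|_\infty\le K\lambda(y,z)$. Consequently,

$$
\|y-z\|_\infty\le K^{(p-2)/(p-1)}\delta.
$$

For $p=3$, therefore, $\mathcal O(\delta^{-2})$ subproblems give every such $y$ a nondominated representative within distance $\delta\sqrt K$. Here $K$ may depend on $y$ and is unknown to the algorithm. ◇

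### 6.3 Using ε-Constraint Problems Only

Problem $(Q)$ grows during the run and is not convex. It can be avoided by means of local upper bounds. For the set $Rep_0$, there is a set $U$ of $\mathcal O(1+|Rep_0|^{\lfloor p/2\rfloor})$ vectors $u\le\mathbf 1$ such that a point $y\in[0,1)^p$ lies in $\Omega$ if and only if $y<u$ for some $u\in U$. It is computable from $Rep_0$ alone; see Klamroth et al. (2015, Section 5.1), and Dächert and Klamroth (2015) for $p=3$.

After the initialization, consider all $u\in U$, all ordered pairs $i\ne j$ of objectives, and all $a\in(\Lambda\cup\{0\})^p$ with $a_i=a_j=0$. For each choice, solve

$$
\min\ f_i(x)\quad\text{s.t. }x\in X,\ f(x)<u-a\tag{9}
$$

up to an additive error $s$. If an outcome $y$ is returned, add the outcome of $(R_y)$ to $Rep$, which initially equals $Rep_0$.

The problems (9) are independent of each other, and they are convex if (MOP) is convex. If $Y$ is finite, (9) and $(R_y)$ can be merged into one lexicographic $\varepsilon$-constraint problem.

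**Theorem 15:** *This variant solves $\mathcal O\bigl(s^{-\lfloor p/2\rfloor}\log^{p-2}(1/s)\bigr)$ subproblems and outputs $Rep\subseteq Y_N$. Every $y\in Y_N$ has some $z\in Rep$ with $\sigma(|y-z|)\le2^{p-1}s$, and hence with $|y-z|\in\mathcal A$. For $p=3$, the output is an $\mathcal A$-representation, obtained with $\mathcal O(s^{-1}\log(1/s))$ subproblems.*

**Proof:**
The count follows from $|Rep_0|=\mathcal O(1/s)$.

Let $y\in Y_N\setminus Rep_0$. Then $y\in\Omega$, so $g:=u-y>0$ for some $u\in U$. Choose $i\ne j$ such that $g_i$ is a largest and $g_j$ a smallest entry. For $m\ne i,j$, let $a_m$ be the largest element of $\Lambda\cup\{0\}$ strictly below $g_m$. Then $g_m\le\max\{2a_m,s\}$, and $y$ is feasible for (9).

The resulting point $z\in Rep$ satisfies $z<u-a$ and $z_i\le y_i+s$. The points $z+t(u-z)$ with $0\le t<1$ lie in $G$. By Proposition 4 and continuity, $\sigma(u-z)\le s$. Since $u-z\le\mathbf 1$, the vector $h:=\max(u-z,s\mathbf 1)$ satisfies $\sigma(h)\le s$ as well.

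The two properties of $z$ give $g_m\le2h_m$ for all $m\ne j$, including $m=i$. With $\mu:=\min_{m\ne j}h_m$, this implies $g_j\le2\mu$. Let $h'$ arise from $h$ by replacing $h_j$ with $\max\{h_j,\mu\}$. Then $\sigma(h')=\sigma(h)$ and

$$
|y-z|\le\max(g,u-z)\le2h'.
$$

This proves the bound on $\sigma(|y-z|)$.

For $p=3$, let $m$ be the remaining index, so that $g_j\le g_m\le g_i$. Then $\lambda(y,z)\le\max\{s,g_m\}\le2\mu$. Hence $D(y,z)\le2h'$ and $\sigma(D(y,z))\le4s<S(\mathcal A)$. □

The exponent $\lfloor p/2\rfloor$ cannot be improved for the surface criterion, even with the two-sided constraints of Kuhn and Ruzika (2014). A *box subproblem* minimizes all $p$ objectives lexicographically, in some order, over a product of intervals.

**Proposition 16:** *Let $p\ge3$. Suppose that a deterministic algorithm uses only box subproblems and always outputs $Rep\subseteq Y_N$ such that every $y\in Y_N$ has some $z\in Rep$ with $\sigma(|y-z|)\le\theta$. Then it needs $\Omega(\theta^{-\lfloor p/2\rfloor})$ subproblems in the worst case as $\theta\to0$.*

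**Proof:**
Let $m:=\lfloor p/2\rfloor$, let $n$ be the largest integer with $2^{-p}/n>\theta$, and let $\gamma:=1/(4n)$. For $r=1,\dots,m$ and $a=0,\dots,n-1$, let $z^{r,a}$ have the entries

$$
\tfrac12+2a\gamma\qquad\text{and}\qquad\tfrac12+2(n-1-a)\gamma
$$

in coordinates $2r-1$ and $2r$, and zeros elsewhere. Let $Y$ consist of all points of $\gamma\mathbb Z^p\cap[0,1)^p$ lying above some $z^{r,a}$.

For $b\in\{0,\dots,n-2\}^m$, let $y^b$ agree in coordinates $2r-1$ and $2r$ with the midpoint of $z^{r,b_r}$ and $z^{r,b_r+1}$, for every $r$. If $p$ is odd, set $y^b_p:=1/2$. With $e_i$ denoting the $i$-th unit vector, the construction gives:

- $y^b\notin Y$, and $y^b$ is nondominated in $Y\cup\{y^b\}$;
- $y^b+\gamma e_i\in Y$ for every $i\le2m$;
- $\sigma(|y^b-z^{r,a}|)\ge\gamma\,2^{-(p-2)}>\theta$ for all $r$ and $a$.

So no output is correct for both $Y$ and $Y\cup\{y^b\}$. For each $b$, some subproblem of the run on $Y$ must therefore have the answer $y^b$ on $Y\cup\{y^b\}$.

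Suppose that one subproblem does this for two vectors $b\ne b'$, where $y^b$ precedes $y^{b'}$ in its lexicographic order. Let $i$ be the first coordinate in this order in which they differ. Then $y^b_i+2\gamma\le y^{b'}_i$. The point $y^b+\gamma e_i\in Y$ lies in the box of the subproblem and precedes $y^{b'}$, a contradiction. Hence at least $(n-1)^m$ subproblems are solved on $Y$. □

## 7 Conclusion and Future Research

In the black-box model, the worst-case cost of a representation by nondominated points is governed by the smallest surface area of a box which the decision maker rejects. The characterization holds for every criterion. It is exact up to a constant factor for at most three objectives, and up to a polylogarithmic factor for any fixed number of objectives. A single algorithm attains it for all criteria simultaneously.

Two gaps remain. For $p\ge4$, it is not settled here whether the factor $\log^{p-2}(2/S)$ in (1) can be removed. The proof of Theorem 10 uses that the lengths of rods are linearly ordered, and higher-dimensional plates have no such order. For $p=3$, it is open whether $\mathcal O(1/S)$ ordinary $\varepsilon$-constraint problems suffice. Finally, the constants have not been optimized, and the practical performance of the algorithms remains to be tested.
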